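\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\eE}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}

\title{Elementary proofs for fixed confidence community mode estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner draws individuals with replacement from a population of unknown
size and must name its largest community with error probability at
most~$\delta$. For a learner who can recognize previously seen individuals,
Pai, Karamchandani and Nair gave likelihood ratio algorithms whose sample
complexity nearly matches a lower bound as $\delta\downarrow0$. We show that
it suffices to wait for a long enough run of repeated individuals. The
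analysis is a single union bound, and the rule meets the lower bound up to an
additive term independent of~$\delta$. We also give a short analysis of the
original algorithms, in which their constrained likelihood optimization is
settled by the inequality $\log z\le z-1$. Their optimality theorem holds as
stated. Their soundness theorem fails for some priors. We prove it for all
priors after a constant shift of the threshold, and without a shift under
explicit conditions.
\end{abstract}

\section{Introduction}

Repeated encounters with the same individual tell a sampler how much of a
population remains unseen. This is the basis of sequential methods for
\emph{population size estimation} \cite{Goodman,DR} and for
\emph{enumerating} a set from uniform samples \cite{MK,BT}. In this work we
apply it to \emph{community mode estimation}: the population is split into
communities, such as the supporters of rival candidates, and the largest one
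must be identified with error probability at most~$\delta$.

If samples reveal only community labels (\emph{identityless sampling}), the
task is to find the mode of a discrete distribution. Shah et al.\ \cite{Shah}
proved a lower bound for it, which Jain et al.\ \cite{PPR} matched
asymptotically. Under \emph{identity-based sampling}, the learner is also told
whether each individual is new. The fixed budget version of this problem was
studied in \cite{Budget}, and the fixed confidence version by Pai,
Karamchandani and Nair \cite{PKN}.

Let $N$ be the population size and $\Delta$ the gap between the two largest
communities. The main result of \cite{PKN} (Theorems~4.5 and~4.6 of the arXiv
version, whose numbering we use) is that identity information allows a sound
algorithm to stop within
\[
(1+o(1))\,\frac{\log(1/\delta)}{\log(1+\Delta/N)}
\]
samples, both almost surely and in expectation. The accompanying lower bound
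has $\Delta+1$ in place of $\Delta$. The algorithms of \cite{PKN}, called
IB-CME, use a continuous relaxation of a generalized likelihood ratio (GLR),
and are analysed along the lines of \cite{GK}. Most of the work goes into
maximizing the relaxed likelihood, through KKT conditions, a monotonicity
calculation and the minors of a bordered Hessian.

Our main tool is older. Darling and Robbins \cite{DR} determined the size of a
population by stopping when the wait for a new individual becomes too long.
The same device, with a union bound over the number of individuals seen,
appears in \cite[Theorem~12]{BT}. What we add is that a wrong leader with a
lead of $D$ forces at least $D+1$ individuals to be unseen. This shortens the
required wait by exactly the right amount. Optimal first-order rates for
general sequential testing and identification problems have recently been
obtained through e-processes \cite{Ramdas,DS}; we do not use that theory.

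Our contributions are as follows.

\noindent(i) We prove the guarantees of \cite{PKN} in two paragraphs, for a
rule that needs no prior, likelihood or optimization (Theorem~\ref{thm:run}).
This proof uses none of our lemmas. It also closes the gap between $\Delta$
and $\Delta+1$.

\noindent(ii) We give a short analysis of IB-CME itself, for all values of its
parameters (Theorem~\ref{thm:ib}). It yields \cite[Theorem~4.6]{PKN} exactly
as stated.

\noindent(iii) We show that \cite[Theorem~4.5]{PKN} is false for some priors
(Proposition~\ref{prop:counter}), so it cannot be proved verbatim.
Theorem~\ref{thm:ib} proves it for every prior once a constant is added to the
threshold. It also proves it with no change for the best performing prior in
the experiments of~\cite{PKN}.

\section{Problem formulation}

Let $\N=\{1,2,\ldots\}$, and write $|y|=\sum_j y_j$ for a vector $y$. An
instance is a vector $d\in\N^K$ of community sizes with a unique largest
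entry. The learner knows $K\ge2$, but not $N=|d|$. For the analysis, label the
communities so that $d_1>d_2\ge\cdots\ge d_K$, and put
\[
\Delta=d_1-d_2,\qquad R=\frac{N+\Delta+1}{N},\qquad p=d/N.
\]
At each time $t\in\N$ an individual is drawn uniformly, independently of the
past. There are two observation models.

\begin{enumerate}
\item \emph{Identityless sampling}: the learner sees the community of the
individual. Let $N_j(t)$ count the samples from community $j$ up to time $t$,
and let $\hat p_j(t)=N_j(t)/t$.
\item \emph{Identity-based sampling}: the learner also sees whether the
individual is new or a repeat. Let $S_j(t)$ count the distinct individuals
seen from community $j$. Let $T_n$ be the time at which the $n$th distinct
individual appears. Summing geometric waiting times gives $\eE[T_N]=NH_N$,
where $H_N=\sum_{i=1}^N1/i$.
\end{enumerate}

An algorithm is \emph{$\delta$-PC} (probably correct) if, on every instance,
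it stops with a wrong answer with probability at most $\delta$. We say that it
\emph{achieves rate} $I>0$ if its stopping times $\tau_\delta$,
$\delta\in(0,1)$, are almost surely finite and
\[
\limsup_{\delta\downarrow0}\frac{\tau_\delta}{\log(1/\delta)}\le\frac1I
\quad\text{almost surely},\qquad
\limsup_{\delta\downarrow0}\frac{\eE[\tau_\delta]}{\log(1/\delta)}\le\frac1I.
\]
All three properties follow at once from a bound
\begin{equation}\label{eq:path}
\tau_\delta\le V+\log(1/\delta)/I,
\end{equation}
where $V$ is an integrable random variable that does not depend on $\delta$.

For the algorithms of \cite{PKN} we use Ville's inequality \cite{Ville}. Let
$h_t$ be the history of observations up to time $t$. If $Q$ is a measure of
total mass $m$ on observation sequences and $z>0$, then
\begin{equation}\label{eq:ville}
\pP\bigl(\exists t:\ Q(h_t)>z\,\pP(h_t)\bigr)\le m/z.
\end{equation}
Indeed, the histories $h$ at which the inequality first holds define disjoint
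events, and each satisfies $\pP(h)\le Q(h)/z$.

\section{Mode estimation with identityless sampling}

IB-CME runs the identityless algorithm NI-ME of \cite{PKN} as a subroutine, so
we recall it first. Write $L_t(u)=\prod_j u_j^{N_j(t)}$ for a probability
vector $u$. Its average over the uniform distribution on the simplex is
\[
\bar L_t=\frac{(K-1)!\,\prod_jN_j(t)!}{(t+K-1)!}.
\]
Let $q(t)$ be $\hat p(t)$ with its two largest entries replaced by their mean.
NI-ME stops when
\[
Z(t):=\log\frac{\bar L_t}{L_t(q(t))}>\beta(\delta):=\log\frac{K-1}{\delta},
\]
and reports the most frequently sampled community. If $u_{(1)}\ge u_{(2)}$ are
the two largest entries of $u$, put
\[
G(u)=\sum_{i=1}^2u_{(i)}\log\frac{2u_{(i)}}{u_{(1)}+u_{(2)}},
\qquad 0\log0=0.
\]

\begin{theorem}[cf.\ {\cite[Theorems~3.6 and~3.7]{PKN}}]\label{thm:ni}
NI-ME errs with probability at most $\delta/(K-1)$ and achieves rate $G(p)$.
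\end{theorem}

This rate matches the lower bound of \cite{Shah}. The proof, by standard
arguments, is in Appendix~\ref{app:ni}. Only the error bound is used below.

\section{Mode estimation with identity-based sampling}

Given the history up to time $t$, the next sample is a new member of community
$j$ with probability $(d_j-S_j(t))/N$, and a repeated member with probability
$S_j(t)/N$. Hence the probability of $h_t$ under community sizes $y\in\N^K$
is, up to a factor that does not depend on $y$,
\begin{equation}\label{eq:lik}
\ell_t(y)=|y|^{-t}\prod_{j=1}^K(y_j)_{S_j(t)},
\qquad (x)_k=x(x-1)\cdots(x-k+1).
\end{equation}
We start with the benchmark. The next lemma is \cite[Lemma~4.1]{PKN} with $2$
in place of $2.4$. The alternative instance in its proof is the one used there.

\begin{lemma}\label{lem:lb}
Every $\delta$-PC algorithm satisfies $\eE[R^{-\tau_\delta}]\le2\delta$, and
hence $\eE[\tau_\delta]\ge\log\frac1{2\delta}\big/\log R$.
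\end{lemma}

\begin{proof}
Let $d^+$ be $d$ with $d_2$ raised to $d_1+1$. Its mode is $2$, and
\eqref{eq:lik} gives $\pP_{d^+}(h_t)\ge R^{-t}\pP_d(h_t)$. So the runs that
answer $1$ contribute at most $\pP_{d^+}(\text{answer }1)\le\delta$ to
$\eE[R^{-\tau_\delta}]$. Runs with another answer contribute at most $\delta$,
and runs that never stop contribute $0$. Jensen's inequality gives the second
claim.
\end{proof}

\subsection{Algorithms}

At time $t$, write $s=S(t)$ and $n=|s|$. Let $a$ and $b$ index the largest and
second largest entries of $s$, with ties broken by any fixed rule. We call $a$
the \emph{leader} and $D=s_a-s_b$ its \emph{lead}.

\medskip\noindent\textbf{The run-length rule.}
Let $r=t-T_n$ be the number of samples since the last new individual. Stop and
report the leader as soon as
\begin{equation}\label{eq:run}
\left(\frac{n}{n+D+1}\right)^{r}\le\frac{\delta}{n(n+1)}.
\end{equation}

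\noindent\textbf{The IB-CME$(\alpha,\theta)$ algorithm of \cite{PKN}.}
Fix $\alpha\in\N$ and a positive probability mass function $\theta$ on $\N$.
Put $\pi(y)=\prod_j\theta(y_j)$ and
\[
M_t=\sum_{y\in\N^K:\ s\le y\le\alpha s}\pi(y)\,\ell_t(y),
\]
where vector inequalities are entrywise. The sum is empty until every
community has been seen. Call $t$ \emph{active} if every $s_j\ge1$ and
$t>n+K$. At an active time, define for real $y\ge s$
\[
f_t(y)=\sum_jF_{s_j}(y_j)-t\log|y|,\qquad
F_k(x)=\int_{-1}^{k}\log(x-v)\,dv.
\]
For $\gamma\in(0,1)$, define the vector $w(\gamma)$ by
$w_j=(s_j+\gamma)/(1-\gamma)$ for $j\ne a,b$, and
\[
w_a=w_b=\frac{s_a+s_b+2\gamma^2+\sqrt{D^2+4\gamma^2(s_a+1)(s_b+1)}}
{2(1-\gamma^2)}.
\]
Let $\gamma_0$ solve $g(\gamma)=t$, where
$g(\gamma)=|w(\gamma)|\log(1/\gamma)$, and set
\[
Y(t)=\log M_t-f_t(w(\gamma_0)).
\]
IB-CME stops with the answer of NI-ME if $Z(t)>\beta(\delta/2)$. Otherwise it
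stops with answer $a$ if $t$ is active and
\begin{equation}\label{eq:ibstop}
Y(t)>\beta(\delta/2)+\eta.
\end{equation}
The constant offset $\eta\ge0$ is our addition. The algorithm of \cite{PKN} is
the case $\eta=0$.

\subsection{Stopping rule interpretation}

The left side of \eqref{eq:run} bounds the probability of $r$ successive
repeats when the leader is wrong, as the proof of Theorem~\ref{thm:run} shows.
The right side divides the error budget among the possible values of $n$.

The statistic $Y(t)$ compares an average likelihood with the best relaxed
likelihood under which $a$ does not beat $b$. The next two lemmas make this
precise. The first is \cite[Lemma~4.3]{PKN}, the main technical step of that
paper.

\begin{lemma}\label{lem:max}
At an active time, $g(\gamma)=t$ has a unique solution $\gamma_0\in(0,1)$, and
$f_t(y)\le f_t(w(\gamma_0))$ for all real $y\ge s$ with $y_a\le y_b$.
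\end{lemma}

The reason is that $f_t$ is concave in the variables $(y/|y|,\,1/|y|)$, the
substitution of Charnes and Cooper \cite{CC}. Our proof simply writes out the
resulting tangent inequality.

To compare $f_t$ with $\log\ell_t$, put
\[
c(i)=\min\left\{1,\ \frac{(i+1)^{i+1}}{e^{i+1}\,i!}\right\},\qquad i\in\N.
\]
The fraction increases with $i$, since its value at $i$ divided by its value
at $i-1$ is $(1+1/i)^{i+1}/e>1$. Rounded down, its first six values are
$0.54$, $0.67$, $0.78$, $0.87$, $0.96$ and $1.04$. Thus $c(i)>1/e$ for all
$i$, and $c(i)=1$ for $i\ge6$.

\begin{lemma}\label{lem:relax}
At an active time, $e^{f_t(y)}\ge\ell_t(y)\prod_jc(y_j)$ for all integer
vectors $y\ge s$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:ib}. Step~3 of
\cite[Section~4.2]{PKN} uses the last inequality without the factors $c(y_j)$.
They cannot be dropped, because $F_1(1)=2\log2-2$ is smaller than
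$\log(1)_1=0$.

\subsection{Correctness and asymptotic optimality}

\begin{theorem}\label{thm:run}
The run-length rule is $\delta$-PC, and on every sample path
\begin{equation}\label{eq:runbound}
\tau_\delta\le T_N+\left\lceil\frac{\log(N(N+1)/\delta)}{\log R}\right\rceil.
\end{equation}
In particular, it achieves rate $\log R=\log\frac{N-d_2+d_1+1}{N}$.
\end{theorem}

\begin{proof}
Fix $n\le N$ and condition on the history at time $T_n$. Until another new
individual appears, $s$, $a$, $b$ and $D$ stay fixed, and so does the least
integer $r$ satisfying \eqref{eq:run}. Suppose that $a\ne1$. Then
$d_1\ge d_a+1\ge s_a+1$ and $s_1\le s_b$, so
\[
N-n\ \ge\ d_1-s_1\ \ge\ D+1.
\]
The rule can stop with exactly $n$ individuals seen only if the next $r$
samples are all repeats. This has probability
\[
\left(\frac nN\right)^r\le\left(\frac n{n+D+1}\right)^r\le\frac\delta{n(n+1)}.
\]
Summing over $n$ bounds the error probability by $\delta$.

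From time $T_N$ on, we have $n=N$ and $D=\Delta$, and every further sample is
a repeat. Condition \eqref{eq:run} then reads
$R^{-(t-T_N)}\le\delta/(N(N+1))$, which gives \eqref{eq:runbound}. This is a
bound of the form \eqref{eq:path}, since $\eE[T_N]=NH_N<\infty$.
\end{proof}

For the original algorithms, let $\Theta(k)=\sum_{i\le k}\theta(i)$ and
\[
\kappa=\prod_{j=1}^K\frac{\Theta(\alpha d_j)}{c(d_j)}.
\]

\begin{theorem}\label{thm:ib}
For all $\alpha$, $\theta$ and $\eta\ge0$, IB-CME$(\alpha,\theta)$ achieves
rate $\log\frac{N-d_2+d_1}{N}$ and errs with probability at most
\begin{equation}\label{eq:err}
\frac{(1+\kappa e^{-\eta})\,\delta}{2(K-1)}.
\end{equation}
This is at most $\delta$ in each of the following cases:
\begin{itemize}
\item[(a)] $\eta=K$, for all $\alpha$, $\theta$ and all instances;
\item[(b)] $\eta=0$ and $\Theta(\alpha i)\le c(i)$ for $1\le i\le5$, for all
instances;
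\item[(c)] $\eta=0$ and every community has at least six members, for all
$\alpha$ and $\theta$.
\end{itemize}
\end{theorem}

Some restriction or offset is unavoidable.

\begin{proposition}\label{prop:counter}
Let $K=99$, $\delta=10^{-9}$, $\theta(i)=0.9\,(0.1)^{i-1}$ and $\eta=0$. Then
IB-CME$(\alpha,\theta)$ is not $\delta$-PC for any $\alpha$.
\end{proposition}

Theorem~\ref{thm:ib} and Proposition~\ref{prop:counter} are proved in
Appendix~\ref{app:ib}. Three remarks follow.

\begin{itemize}
\item By Lemma~\ref{lem:lb} and Theorem~\ref{thm:run}, the optimal expected
sample complexity is $\log(1/\delta)/\log R+O(1)$, where the $O(1)$ term
depends only on the instance. So the constant in the lower bound of
\cite{PKN} is exact.

\item The best results in \cite[Section~5]{PKN} use the geometric prior
$\theta(i)=0.1\,(0.9)^{i-1}$ with $\alpha\in\{1,3\}$. For $i=1,\ldots,5$, the
values $\Theta(3i)=1-0.9^{3i}$ are below $0.28$, $0.47$, $0.62$, $0.72$ and
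$0.80$. By case~(b), these algorithms are sound as published.

\item The term $T_N$ in \eqref{eq:runbound} dominates when $N$ is large and
$\delta$ is moderate. As in \cite{PKN}, one can run NI-ME alongside the
run-length rule and give each an error budget of $\delta/2$. The combination
is $\delta$-PC and still achieves rate $\log R$.
\end{itemize}

\section{Concluding remarks}

A wrong leader implies that more individuals are unseen than the size of its
lead. Together with the waiting-time idea of \cite{DR}, this count gives a
sound and asymptotically optimal algorithm for identity-based community mode
estimation. The GLR algorithms of \cite{PKN} also admit a short analysis,
which shows where small communities require a correction. Our optimality
statements fix the instance and let $\delta\downarrow0$. We make no optimality
claim for fixed $\delta$ and growing $N$.

\begin{thebibliography}{99}

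\bibitem{BT} L.~Beretta and J.~T\v{e}tek.
Better sum estimation via weighted sampling. arXiv:2110.14948, 2021.

\bibitem{CC} A.~Charnes and W.~W. Cooper.
Programming with linear fractional functionals.
\emph{Naval Res. Logist. Quart.}, 9:181--186, 1962.

\bibitem{DR} D.~A. Darling and H.~Robbins.
Finding the size of a finite population.
\emph{Ann. Math. Statist.}, 38:1392--1398, 1967.

\bibitem{DS} R.~Degenne and G.~Serr\'e.
The optimal rates of sequential testing and bandit identification.
arXiv:2612.05673, 2026.

\bibitem{GK} A.~Garivier and E.~Kaufmann.
Optimal best arm identification with fixed confidence. In \emph{COLT}, 2016.

\bibitem{Goodman} L.~A. Goodman.
Sequential sampling tagging for population size problems.
\emph{Ann. Math. Statist.}, 24:56--69, 1953.

\bibitem{Budget} S.~A. Jain, S.~Goenka, D.~Bapna, N.~Karamchandani and J.~Nair.
Sequential community mode estimation. arXiv:2111.08535, 2021.

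\bibitem{PPR} S.~A. Jain et al.
PAC mode estimation using PPR martingale confidence sequences.
In \emph{AISTATS}, PMLR 151:5815--5852, 2022.

\bibitem{MK} Y.~Mizuno and T.~Komatsuzaki.
A note on enumeration by fair sampling. arXiv:2104.01941, 2021.

\bibitem{PKN} M.~Pai, N.~Karamchandani and J.~Nair.
Fixed confidence community mode estimation. arXiv:2309.12687, 2023.

\bibitem{Ramdas} A.~Ramdas.
A complete characterization of sequential testability and change
detectability in i.i.d.\ models. arXiv:2609.05752, 2026.

\bibitem{Shah} D.~Shah, T.~Choudhury, N.~Karamchandani and A.~Gopalan.
Sequential mode estimation with oracle queries. In \emph{AAAI}, 2020.

\bibitem{Ville} J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}

\appendix

\section{Identityless sampling}\label{app:ni}

\begin{proof}[Proof of Theorem~\ref{thm:ni}]
\emph{Error bound.}
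In this proof, $a$ and $b$ index the largest and second largest of the counts
$N_j=N_j(t)$. Suppose that $a\ne1$, and let $u$ be $p$ with entries $1$ and
$b$ exchanged. Since $N_b\ge N_1$ and $p_1\ge p_b$, we have
$L_t(p)\le L_t(u)$. Moreover $u_a<u_b$, so with $m=(u_a+u_b)/2$,
\[
u_a^{N_a}u_b^{N_b}=u_a^{N_a-N_b}(u_au_b)^{N_b}\le m^{N_a+N_b}.
\]
Among probability vectors whose entries $a$ and $b$ agree, $q(t)$ maximizes
$L_t$: merge the two categories, and recall that empirical frequencies
maximize a multinomial likelihood. Hence $L_t(p)\le L_t(q(t))$. An error
therefore requires $\bar L_t>e^{\beta(\delta)}L_t(p)$ for some $t$. By
\eqref{eq:ville}, with $Q$ the uniform mixture of i.i.d.\ laws, this has
probability at most $\delta/(K-1)$.

\emph{Rate.}
A multinomial probability is at most $1$, so
$L_t(\hat p(t))\le\prod_jN_j!/t!\le(t+1)^{K-1}\bar L_t$. Thus
\[
Z(t)\ge t\,G(\hat p(t))-(K-1)\log(t+1).
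\]
Fix $0<I<G(p)$. By continuity of $G$ and Hoeffding's inequality
$\pP(|\hat p_j(t)-p_j|>\xi)\le2e^{-2t\xi^2}$, the probability that
$Z(t)\le tI$ decays exponentially in $t$. The last such time $V$ (zero if
there is none) is therefore integrable, and
$\tau_\delta\le V+1+\beta(\delta)/I$. Apply \eqref{eq:path} and let
$I\uparrow G(p)$ along a sequence.
\end{proof}

\section{Identity-based sampling}\label{app:ib}

We first restate the definition of $w(\gamma)$. The common value $w_a=w_b$ is
the larger root of $(x-s_a)(x-s_b)-\gamma^2(x+1)^2$. This quadratic is
negative at $s_a$, so $w_a>s_a$. Put
\[
\lambda=\log\frac1\gamma,\qquad
\lambda_j=\int_{-1}^{s_j}\frac{dv}{w_j-v}=\log\frac{w_j+1}{w_j-s_j}.
\]
The quadratic equation says that $\lambda_a+\lambda_b=2\lambda$, and
$s_a\ge s_b$ gives $\lambda_a\ge\lambda_b$. So, for some $\mu\ge0$,
\begin{equation}\label{eq:lambda}
\lambda_a=\lambda+\mu,\qquad\lambda_b=\lambda-\mu,\qquad
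\lambda_j=\lambda\quad(j\ne a,b).
\end{equation}
In particular, $w_a\le(s_a+\gamma)/(1-\gamma)$.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
The function $g$ is continuous and tends to $\infty$ as $\gamma\downarrow0$.
As $\gamma\uparrow1$, the square root in $w_a$ tends to $s_a+s_b+2$, so
$(1-\gamma)|w(\gamma)|\to n+K$. Hence $g(\gamma)\to n+K<t$, and a solution
exists.

Let $\gamma$ be any solution and $w=w(\gamma)$, so that $\lambda|w|=t$. Take
$y\ge s$ with $y_a\le y_b$, and put $\rho=|y|/|w|$. Use $\log z\le z-1$ in
every term, recalling that $t>n+K$, and then use \eqref{eq:lambda}:
\begin{align*}
f_t(y)-f_t(w)
&=\sum_j\int_{-1}^{s_j}\log\frac{y_j-v}{\rho\,(w_j-v)}\,dv
  +(t-n-K)\log\frac1\rho\\
&\le\frac1\rho\Bigl(t+\sum_j\lambda_j(y_j-w_j)\Bigr)-t\\
&=\frac{\lambda|y|+\mu(y_a-y_b)}{\rho}-t
 \;=\;\frac{\mu(y_a-y_b)}\rho\;\le\;0.
\end{align*}
Equality forces $\rho=1$. Any two solutions both give maximizers, so they have
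the same $|w|$, and hence the same $\gamma=e^{-t/|w|}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
It suffices to show that $e^{F_k(x)}\ge c(x)\,(x)_k$ for integers
$x\ge k\ge1$. We have $F_k(x)=\int_{x-k}^{x+1}\log u\,du$. If $x>k$, this is
at least $\sum_{i=x-k}^{x}\log i\ge\log(x)_k$. If $x=k$, it equals
$(k+1)\log(k+1)-(k+1)$, which is at least $\log(c(k)\,k!)$ by the definition
of $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ib}]
\emph{Error bound.}
Suppose that $t$ is active and $a\ne1$. Let $y$ be $d$ with entries $1$ and
$b$ exchanged (so $y=d$ if $b=1$). Since $d_1\ge d_b\ge s_b\ge s_1$, we have
$y\ge s$ and
\[
\frac{\ell_t(y)}{\ell_t(d)}=\prod_{i=s_1}^{s_b-1}\frac{d_1-i}{d_b-i}\ge1.
\]
Also $y_a=d_a<d_1=y_b$. Lemmas~\ref{lem:max} and~\ref{lem:relax} now give
\[
e^{f_t(w(\gamma_0))}\ge e^{f_t(y)}\ge\ell_t(d)\prod_jc(d_j).
\]
Let $Q=\sum_{d'\le\alpha d}\pi(d')\,\pP_{d'}$, a measure of total mass
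$\prod_j\Theta(\alpha d_j)$. Since $s\le d$, we have
$M_t/\ell_t(d)\le Q(h_t)/\pP(h_t)$. So a wrong answer through
\eqref{eq:ibstop} requires
\[
\frac{Q(h_t)}{\pP(h_t)}>e^{\beta(\delta/2)+\eta}\prod_jc(d_j)
\quad\text{for some }t.
\]
By \eqref{eq:ville}, this has probability at most
$\kappa e^{-\eta}\delta/(2(K-1))$. By Theorem~\ref{thm:ni}, the NI-ME branch
adds at most $\delta/(2(K-1))$. This proves \eqref{eq:err}. Each factor of
$\kappa$ is less than $e$, and in cases (b) and (c) each is at most $1$. So
$\kappa e^{-\eta}\le1$ in all three cases.

\emph{Rate.}
Let $t\ge T_N$ and $t>N+K$. Then $t$ is active and $s=d$, so $\gamma_0$ depends
only on $t$ and $d$. We have $M_t\ge\pi(d)N^{-t}$ and
$|w(\gamma_0)|\ge N+\Delta$, whence
\begin{equation}\label{eq:Ylow}
Y(t)\ge t\log(1+\Delta/N)+\log\pi(d)-\sum_jF_{d_j}(w_j(\gamma_0)).
\end{equation}
Since $g$ has a finite limit at $1$, it is bounded on $[1/2,1)$. So
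$\gamma_0<1/2$ for all but finitely many $t$, and $w(\gamma_0)$ stays bounded.
Thus $Y(t)\ge t\log(1+\Delta/N)-C$ for a constant $C=C(d,\theta)\ge0$. The
NI-ME branch can only make the algorithm stop sooner, so
\[
\tau_\delta\le T_N+N+K+1+\frac{\beta(\delta/2)+\eta+C}{\log(1+\Delta/N)}.
\]
This is a bound of the form \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $d=(2,1,\ldots,1)$, so that $N=100$ and $R=1.02$, and let $t=1000$. The
event $\{T_N\le t\}$ has probability at least $1-100e^{-10}>0.99$. We work on
this event, where $s=d$.

For $\gamma\le10^{-3}$ we have $w_a=w_b\le2.01$, and $w_j\le1.01$ for the other
$97$ communities. Hence $g(10^{-3})\le102\log1000<t$, and so the unique
solution satisfies $\gamma_0<10^{-3}$. Each $F_k$ is increasing, and the formula
\[
F_k(x)=(x+1)\log(x+1)-(x-k)\log(x-k)-(k+1)
\]
gives $F_1(1.01)<-1/2$ and $F_2(2.01)+F_1(2.01)<2$. Also
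$\log\pi(d)=\log0.09+98\log0.9>-13$. By \eqref{eq:Ylow},
\[
Y(t)>-13+\tfrac{97}2-2>27>\log(196\cdot10^9)=\beta(\delta/2).
\]
So the algorithm has stopped by time $1000$, through one branch or the other.
It follows that
\[
\eE[R^{-\tau_\delta}]\ge0.99\,(1.02)^{-1000}\ge0.99\,e^{-20}
>2\cdot10^{-9}=2\delta.
\]
By Lemma~\ref{lem:lb}, the algorithm is not $\delta$-PC.
\end{proof}

\end{document}
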